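\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Layered State-Dependent Diffusion for Derivative-Free Optimization:\\ Exponential Convergence to Nondegenerate Minima of Known Value}
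\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
We study a Gaussian random walk whose covariance is a fixed function of the current objective value. It has no drift, memory or schedule, and it never compares two iterates. With a scalar variance in dimension $d\ge3$, it cannot approach a minimizer faster than $n^{-1/(d-2)}$. We prove that a matrix-valued variance removes this obstruction. Given $d\ge2$, $\kappa\ge1$ and the minimum value, one rule with a small fixed step size converges almost surely and exponentially fast to a global minimizer. This holds for every continuous objective that is periodic or asymptotically quadratic, and whose Hessians at the global minimizers (and at infinity, in the second case) have eigenvalues in $[1/\kappa,\kappa]$. If the minimum value is unknown and the objective is also periodic and $C^2$, a variant visits an $\eps$-optimal point in $O(\eps^{-2})$ expected steps, with the same exponent in all dimensions. The constants depend on $d$, $\kappa$ and the objective, and are not estimated. The proof turns the level sets of the objective into a layered medium whose effective diffusion responds to the direction of the gradient.
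\end{abstract}

\noindent\textbf{Key words.} derivative-free optimization, global optimization, adaptive diffusion, homogenization, Lyapunov function

\smallskip
\noindent\textbf{AMS subject classifications.} 90C26, 90C56, 60J05, 35B27

\section{Introduction}

Classical annealing diffusions reach a global minimum by following the gradient while the noise is lowered in time \cite{GH,CHS}. Engquist, Ren and Yang let the noise depend on the objective value \cite{ERY1}, and then observed that the gradient can be dropped altogether \cite{ERY}. A Brownian particle that slows down where the objective is small converges in probability to the global minimizer, at an algebraic rate. Their theorem concerns the continuous limit on a periodic domain, with a known minimum value and a time-dependent regularization. They leave open the regularization-free algorithm, the domain $\R^d$, and the analysis for an unknown minimum value. They also report that the method degrades severely as the dimension grows, and they add approximate gradients to repair this. In this paper we show that the degradation of the rate is caused by the isotropy of the noise. It is not caused by the absence of gradients, comparisons or memory.

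To set up the algorithm, let $f:\R^d\to\R$, $d\ge2$, have minimum value $f_{\min}$. We consider
\begin{equation}\label{eq:scheme}
X_{n+1}=X_n+\sqrt\eta\;\sigma\big(f(X_n)-f_{\min}\big)\,\zeta_n,\qquad n\ge0,
\end{equation}
where $\eta>0$ is a fixed step size and the $\zeta_n$ are i.i.d.\ standard normal vectors. This is the regularization-free iteration of \cite{ERY}, except that $\sigma$ may be a matrix. We take
\begin{equation}\label{eq:sigma}
\sigma(y)=\sqrt y\;\Sigma(\log y)\quad(y>0),\qquad \sigma(0)=0,
\end{equation}
where $\Sigma$ is a smooth periodic function with values in the symmetric positive definite matrices. The iterates form a time-homogeneous Markov chain and a martingale. The shape of the noise is the same at all points of a level set, so the rule has no direct means of aiming at the minimizer.

Nevertheless, $\Sigma$ can be chosen, depending only on $d$ and $\kappa$, so that for small $\eta$ the iterates converge almost surely to a global minimizer $X_\infty$, and
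\[
\Prob\big(|X_n-X_\infty|>e^{-\nu n/2}\big)\lesssim e^{-\nu n/2}
\]
for some $\nu>0$. We need $f$ to be continuous and either periodic or asymptotically quadratic. Its Hessians at the global minimizers, and at infinity in the second case, must have eigenvalues in $[1/\kappa,\kappa]$. Nothing is assumed about the other local minima; see Theorem~\ref{thm:main} and Corollary~\ref{cor:prob}. For periodic $C^2$ objectives with the same Hessian bounds, the construction also works without $f_{\min}$. An $\eps$-optimal point is then visited after $O(\eps^{-2})$ steps on average; see Theorem~\ref{thm:unknown}. In contrast, for $d\ge3$ every scalar rule needs order $\eps^{-(d-2)/2}$ steps, even if it uses the whole history, and on $\R^d$ it may never come near the minimizer; see Proposition~\ref{prop:scalar}. Our results are about rates in $n$ and $\eps$. We do not claim polynomial dependence of the constants on $d$.

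Several other methods converge quickly with little information about $f$. Evolution strategies and related random searches attain linear rates by comparing function values \cite{AH,Gol}. Single-observation gradient estimators \cite{LM} and extremum seeking \cite{DSEJ,YDK} correlate the function value with a probing signal, which produces a drift. Diffusions whose noise vanishes at the minimizers converge almost surely when a suitable drift is added \cite{BM,Ela}. The driftless dynamics has also been used for sampling, again with scalar variance \cite{ERY3}. Closest to our mechanism are the elliptic operators of Gilbarg and Serrin \cite{GS} and the recurrent martingales of Peres, Popov and Sousi \cite{PPS}. They show that anisotropy can defeat the transience of Brownian motion, but their covariances are chosen using the direction of the target, which is exactly what an optimizer does not know. We borrow the corrector method from periodic homogenization \cite{BLP}, and Lyapunov functions of degree $p<1$ from stochastic stability theory \cite{Kha}. The benefit of coordinatewise multiplicative noise in high dimension is known from consensus-based optimization \cite{CJLZ}. To our knowledge, the new point is that such noise can be generated by a covariance that sees only the number $f(X_n)$.

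Section~\ref{sec:theory} states and proves the convergence theorem. Section~\ref{sec:gen} treats an unknown minimum value and the continuous limit. Section~\ref{sec:scalar} returns to the scalar algorithm of \cite{ERY}, and Section~\ref{sec:concl} lists what remains open.

\section{Asymptotic Behavior via Homogenization along Level Sets}\label{sec:theory}

Fix $\kappa\ge1$. Let $\cP_k$ be the set of symmetric positive definite $k\times k$ matrices, and put
\[
\cH_k=\{H\in\cP_k:\ \kappa^{-1}I\le H\le\kappa I\},\qquad q_H(x)=\tfrac12x^\top Hx .
\]
Let $Z$ be the set of global minimizers of $f$. We make two assumptions.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} The function $f:\R^d\to\R$ is continuous, and either (a) $f$ is periodic with a cube as period cell, or (b) $f(x)=q_{H_\infty}(x)+o(|x|^2)$ as $|x|\to\infty$, for some $H_\infty\in\cH_d$.
\item\label{A2} For each $z\in Z$ there is $H_z\in\cH_d$ such that $f(z+x)=f_{\min}+q_{H_z}(x)+o(|x|^2)$ as $x\to0$.
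\end{enumerate}

\begin{remark}
The set $Z$ is closed and discrete, so it is finite in case (b) and finite modulo periods in case (a). In case (a) we run the iteration in $\R^d$; its projection is the iteration with periodic boundary conditions. Case (b) includes a bounded continuous misfit plus a Tikhonov term. For suitable $\kappa$, both assumptions hold on all of $\R^d$ for the multimodal test function $0.3|x-2|^2-\sum_i\cos(4x_i-8)+d$ used, up to a constant factor, in \cite{ERY}.
\end{remark}

\begin{theorem}\label{thm:main}
Let $d\ge2$, $\kappa\ge1$ and $p\in(0,1)$. There are a smooth periodic function $\Sigma:\R\to\cP_d$ and a number $\eta_0>0$, depending only on $d,\kappa,p$, with the following property. For every $f$ satisfying \ref{A1}--\ref{A2} and every $\eta\in(0,\eta_0]$, there are $C,\nu>0$ such that, from any initial point $X_0$, the iteration \eqref{eq:scheme}--\eqref{eq:sigma} converges almost surely to a point $X_\infty\in Z$, and
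\begin{equation}\label{eq:main}
\E|X_n-X_\infty|^p\le C\,e^{-\nu n}\dist(X_0,Z)^p,\qquad n\ge0 .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:prob}
In the setting of Theorem~\ref{thm:main},
\[
\Prob\big(|X_n-X_\infty|>e^{-\nu n/2}\big)\le C e^{-\nu n/2}\dist(X_0,Z)^p,
\]
and almost surely $|X_n-X_\infty|\le e^{-\nu n/2}$ for all large $n$.
\end{corollary}

\begin{remark}
The range $p<1$ is optimal. If $Z=\{x_*\}$, the martingale property gives $\E|X_n-x_*|\ge|X_0-x_*|$ for all $n$. The same dichotomy holds for one-dimensional geometric Brownian motion.
\end{remark}

We first explain the idea. Suppose the covariance is $A(y)$, where $A$ is periodic and the phase $y$ is a rapidly varying function of $f$. The space is then cut into thin layers along the level sets. At a point with gradient $g$, the time spent in a layer with covariance $A$ is proportional to $1/(g^\top Ag)$. Up to a change of time, the effective covariance is therefore
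\begin{equation}\label{eq:abar}
\bar a(g)=\int_0^1\frac{A(y)}{g^\top A(y)g}\,dy ,
\end{equation}
which depends on the direction of $g$. A layer with $A\approx vv^\top$ has a large weight exactly where $v\cdot g\approx0$. We let most layers move the particle along $e_1$, and a few along $e_1+te_j$ with $t$ small. The latter act only where $g_1\approx-tg_j$. After averaging over the fast coordinate $x_1$, the coordinate $x_j$ receives a variance with a factor $g_j^2$. This is multiplicative noise, and with suitable weights it contracts. The rest of the section makes this precise.

\subsection{Preliminaries on barriers}

A function $V$ on $\R^k\setminus\{0\}$ is \emph{$p$-homogeneous} if $V(tx)=t^pV(x)$ for $t>0$. A \emph{field} on $\R^k$ is a continuous homogeneous function on $\R^k\setminus\{0\}$ with values in the positive semidefinite matrices. We write $A:B=\tr(AB)$.

A \emph{$p$-barrier} for a field $a$ is a family $V=V_H$, $H\in\cH_k$, of positive, smooth, $p$-homogeneous functions on $\R^k\setminus\{0\}$ such that
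\[
a(Hx):D^2V_H(x)<0\qquad\text{for all }x\ne0,\ H\in\cH_k .
\]
We require $V$ and each of its $x$-derivatives to be jointly continuous in $(x,H)$. The barrier may depend on $H$, but the field may not.

By compactness and homogeneity, a barrier for $a$ is also a barrier for every field that is uniformly close enough to $a$ on the unit sphere. It remains a barrier if $a$ is multiplied by a positive scalar function. If $V$ is a $p$-barrier and $0<r<1$, then $V^r$ is an $rp$-barrier, by concavity. We will also use that principal submatrices and Schur complements of a matrix in $\cH_k$ have their eigenvalues in $[1/\kappa,\kappa]$.

The heart of the paper is the following statement.

\begin{proposition}\label{prop:layers}
For every $d\ge2$ and $p\in(0,1)$ there is a smooth $1$-periodic function $A:\R\to\cP_d$ such that the field \eqref{eq:abar} has a $p$-barrier.
\end{proposition}

Throughout, $\chi:[0,\infty]\to[0,1]$ is a smooth function equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty]$. Positive constants $c,C$ may change from line to line. They are always uniform in the Hessian.

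\subsection{Construction of the layers}

For $\alpha>0$, let $\cK_\alpha(\R^k)$ be the set of functions
\[
u(g)=\int(g^\top Bg)^{-\alpha/2}\,\mu(dB),
\]
where $\mu$ is a nonzero finite measure with compact support in $\cP_k$. The weights that layers can produce are those in $\cK_1$. The beta integral
\[
X^{-a}Y^{-b}=\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b)}\int_0^1\frac{t^{a-1}(1-t)^{b-1}}{(tX+(1-t)Y)^{a+b}}\,dt
\]
shows that
\begin{equation}\label{eq:product}
u\in\cK_\alpha(\R^k),\ \gamma>0\quad\Longrightarrow\quad |g|^{-\gamma}u\in\cK_{\alpha+\gamma}(\R^k).
\end{equation}

Our first step is to find contracting coordinatewise noise with such weights. The difficulty is that $H$ is unknown and couples the coordinates. We add one coordinate at a time, each much slower than the previous ones, and spend a fraction $1/m$ of the available exponent on each.

\begin{lemma}\label{lem:slow}
For every $m\ge1$ and $p\in(0,1)$ there are $u_1,\dots,u_m\in\cK_1(\R^m)$ such that the field $\diag\big(g_j^2u_j(g)\big)_{j\le m}$ has a $p$-barrier.
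\end{lemma}

\begin{proof}
Put $\gamma=1/m$. We may assume $p>4/(4+\gamma)$. We prove by induction on $k\le m$ that there are $u_1,\dots,u_k\in\cK_{k\gamma}(\R^k)$ such that $\diag(g_j^2u_j)$ has a $p$-barrier. For $k=1$, take $u_1=|g|^{-\gamma}$ and the barrier $|x|^p$.

Let $k\ge2$ and $\alpha=(k-1)\gamma<1$. Let $u_1,\dots,u_{k-1}\in\cK_\alpha(\R^{k-1})$ and their barrier $U$ be given by the induction hypothesis. Write $g=(g',g_k)$. For a small $\delta>0$, consider the diagonal field with entries
\begin{equation}\label{eq:newfield}
g_j^2u_j(g')|g|^{-\gamma}\quad(j<k),\qquad\quad
\delta^{2+\gamma}g_k^2\big(|g'|^2+\delta^2g_k^2\big)^{-(\alpha+\gamma)/2}\quad(j=k).
\end{equation}
The first $k-1$ entries are $O(|g'|^{2-\alpha})$ on the unit sphere, so they extend continuously to $g'=0$.

\emph{Coordinates.} For $H\in\cH_k$ write
\[
H=\begin{pmatrix}H_0&b\\ b^\top&h\end{pmatrix},\qquad x=(x',w),\qquad z=x'+H_0^{-1}b\,w .
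\]
Then $g=Hx$ satisfies $g'=H_0z$ and $g_k=b\cdot z+(h-b^\top H_0^{-1}b)w$. In the coordinates $(z,w)$ we have $\partial_{x_j}=\partial_{z_j}$ for $j<k$, and $\partial_{x_k}=\partial:=\partial_w+(H_0^{-1}b)\cdot\nabla_z$. After multiplication by $|g|^\gamma$, the operator associated with \eqref{eq:newfield} is
\[
\cL=\cA+\omega\,\partial^2,\qquad \cA=\sum_{j<k}g_j^2u_j(g')\,\partial_{z_j}^2,\qquad
\omega=\frac{\delta^{2+\gamma}g_k^2|g|^\gamma}{(|g'|^2+\delta^2g_k^2)^{(\alpha+\gamma)/2}} .
\]
The coefficients of $\cA$ depend only on $z$ and are $O(|z|^{2-\alpha})$. The function $U=U_{H_0}(z)$ satisfies $\cA U\le-c_1|z|^{p-\alpha}$. Since $|g'|\ge c|z|$ and $|g|\le C(|z|+|w|)$,
\begin{equation}\label{eq:omega}
\omega\le C\Big(\delta+\frac{\delta|w|}{|z|}\Big)^{2+\gamma}|z|^{2-\alpha}.
\end{equation}

\emph{The barrier.} Put $\delta'=\delta^{1+\gamma/2}$ and $W=W_1+W_2$, where
\[
W_1=\chi\Big(\frac{|z|}{\Lambda\delta|w|}\Big)U(z),\qquad
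W_2=K\delta^{p-2}\,\chi\Big(\frac{|w|}{\delta'|z|}\Big)|w|^p .
\]
We choose $\Lambda$ large, then $K$ large, then $\delta$ small. For small $\delta$, at least one cutoff equals $1$ at each point. Hence $W$ is positive, smooth and $p$-homogeneous away from the origin.

\emph{The region $|z|\ge2\Lambda\delta|w|$.} Here $W_1=U$, and \eqref{eq:omega} gives
\[
\cL W_1\le\big(-c_1+C(\delta+\Lambda^{-1})^{2+\gamma}\big)|z|^{p-\alpha}\le-\tfrac12c_1|z|^{p-\alpha}
\]
for $\Lambda$ large and $\delta$ small. This fixes $\Lambda$. If $|w|\le\delta'|z|$, then $\cL W_2=0$. If $|w|\ge2\delta'|z|$, then $W_2$ is a concave function of $w$ alone, so $\cL W_2\le0$. In between we have
\[
|D_z^2W_2|\le CK\delta^{p-2}|w|^p|z|^{-2},\qquad |\partial^2W_2|\le CK\delta^{p-2}|w|^{p-2},\qquad\omega\le C\delta'^2|z|^{2-\alpha}.
\]
Therefore, in the whole region,
\begin{equation}\label{eq:far}
\cL W_2\le CK\delta^{p-2}\delta'^p|z|^{p-\alpha}=CK\delta^{\,p(4+\gamma)/2-2}\,|z|^{p-\alpha}.
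\end{equation}

\emph{The region $|z|\le2\Lambda\delta|w|$.} For small $\delta$ we have $|g_k|\ge c|w|$ and $|g'|^2+\delta^2g_k^2\le C_\Lambda\delta^2w^2$. Thus $\omega\ge c_\Lambda(\delta|w|)^{2-\alpha}$. The cutoff in $W_2$ equals $1$, so
\[
\cL W_2=-K\delta^{p-2}p(1-p)\,\omega|w|^{p-2}\le-c_\Lambda K(\delta|w|)^{p-\alpha}.
\]
The function $W_1$ vanishes unless $|z|\ge\Lambda\delta|w|$, and its second derivatives in $(z,w)$ are $O(|z|^{p-2})$. By \eqref{eq:omega}, $\cL W_1\le C_\Lambda(\delta|w|)^{p-\alpha}$. We fix $K$ so large that $\cL W<0$ in this region for all small $\delta$.

The exponent of $\delta$ in \eqref{eq:far} is positive because $p>4/(4+\gamma)$. So we can now fix $\delta$ with $\cL W<0$ in both regions. Thus \eqref{eq:newfield} has a $p$-barrier.

\emph{Regularization.} The weight of $g_k^2$ in \eqref{eq:newfield} belongs to $\cK_{\alpha+\gamma}(\R^k)$. For $j<k$, write $u_j(g')=\int(g'^\top Bg')^{-\alpha/2}\mu_j(dB)$ and replace it by
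\[
u_j^\tau(g)=\int(g'^\top Bg'+\tau g_k^2)^{-\alpha/2}\mu_j(dB).
\]
Both $g_j^2u_j$ and $g_j^2u_j^\tau$ are $O(|g'|^{2-\alpha})$, uniformly in $\tau>0$. Hence $g_j^2u_j^\tau\to g_j^2u_j$ uniformly on the unit sphere as $\tau\to0$, and the barrier survives for small $\tau$. By \eqref{eq:product}, $|g|^{-\gamma}u_j^\tau\in\cK_{k\gamma}(\R^k)$. This completes the induction.
\end{proof}

Next we generate this noise by means of one fast coordinate. Apply Lemma~\ref{lem:slow} with $m=d-1$, and index the resulting weights $u_j$ and their measures $\mu_j$ by $j=2,\dots,d$. Now write $g=(g_1,g')\in\R^d$, and set
\[
\hat B=\diag(1,B),\qquad \hat u_j(g)=\int(g^\top\hat Bg)^{-1/2}\mu_j(dB),\qquad v_j(t)=e_1+te_j .
\]
For $\tau>0$, let $\rho\ge0$ be continuous and supported in $[\tau,2\tau]$, with $\int t^4\rho(t)\,dt=1$. Define
\begin{equation}\label{eq:T}
T(g)=\sum_{j=2}^d|g_j|\,\hat u_j(g)\,t_j^2\rho(t_j)\,v_j(t_j)v_j(t_j)^\top,\qquad t_j=-\frac{g_1}{g_j},
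\end{equation}
where the $j$th term is zero if $g_j=0$. This term is $O(|g_j|/|g|)$, so $T$ is a $0$-homogeneous field.

\begin{lemma}\label{lem:fast}
There are $\tau,\lambda>0$ such that $e_1e_1^\top+\lambda T(g)$ has a $p$-barrier.
\end{lemma}

\begin{proof}
For $H\in\cH_d$ write
\[
H=\begin{pmatrix}h&b^\top\\ b&H'\end{pmatrix},\qquad S=H'-\frac{bb^\top}h\in\cH_{d-1},\qquad s=x_1+\frac{b\cdot x'}h,\qquad y=Sx',
\]
where $x=(x_1,x')$. Then $g=Hx$ satisfies $g_1=hs$ and $g'=y+sb$. In the coordinates $(s,x')$ we have $\partial_{x_1}=\partial_s$. Let $W=W_S(x')$ be the barrier of Lemma~\ref{lem:slow}, so that
\begin{equation}\label{eq:slowbar}
\sum_{j\ge2}y_j^2u_j(y)\,\partial_j^2W(x')\le-c|x'|^{p-1}.
\end{equation}
Assume $4\tau\kappa^2\le1$. Where $T(Hx)\ne0$ we have $h|s|\le2\tau\kappa(|x'|+|s|)$, and hence $|s|\le|x'|$. Therefore
\[
F(s,x'):=T(Hx):D^2W=\sum_{j\ge2}|g_j|\,\hat u_j(g)\,t_j^4\rho(t_j)\,\partial_j^2W(x')
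\]
is continuous away from the origin, $(p-2)$-homogeneous, and supported in $\{|s|\le|x'|\}$.

\emph{Step 1: the average of $F$ is negative.} Fix $x'\neq0$. If $y_j=0$, the $j$th term vanishes, since then either $g_j=0$ or $|t_j|\ge\kappa^{-2}>2\tau$. Otherwise we use $t=t_j$ as the variable of integration:
\[
s=-\frac{ty_j}{h+tb_j},\qquad g_j=\frac{hy_j}{h+tb_j},\qquad \Big|\frac{ds}{dt}\Big|=\frac{h|y_j|}{(h+tb_j)^2}.
\]
This gives
\[
\int_\R F\,ds=\sum_{j\ge2}y_j^2\,\partial_j^2W(x')\int\frac{h^2\,\hat u_j(g)}{(h+tb_j)^3}\,t^4\rho(t)\,dt .
\]
In the last integral $g=(0,y)+O(\tau|x'|)$. As $\tau\to0$, that integral tends to $u_j(y)/h$, uniformly in $H$ and in $|x'|=1$. By \eqref{eq:slowbar} we can fix $\tau$ so that
\begin{equation}\label{eq:negavg}
\int_\R F(s,x')\,ds\le-2c_0|x'|^{p-1}\qquad\text{for some }c_0>0 .
\end{equation}

\emph{Step 2: a corrector in $s$.} Let $\psi=(s^2+|x'|^2)^{p/2}$ and $\ell=2/\sqrt{1-p}$. Then
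\[
\partial_s^2\psi=p\,(s^2+|x'|^2)^{p/2-2}\big(|x'|^2-(1-p)s^2\big)\le-c|x|^{p-2}\qquad\text{for }|s|\ge\ell|x'| .
\]
Choose a smooth $\beta\ge0$ with integral $1$, supported in $[-2\ell,2\ell]$ and positive on $[-\ell,\ell]$. Let $\theta>0$ be small. By mollifying in the variables $(s/|x'|,x'/|x'|)$, we find a smooth $(p-2)$-homogeneous $\tilde F$, supported in $\{|s|\le\ell|x'|\}$ and depending continuously on $H$, with $|F-\tilde F|\le\theta|x'|^{p-2}$. By \eqref{eq:negavg}, $I(x'):=\int\tilde F\,ds\le-c_0|x'|^{p-1}$ for small $\theta$. For $x'\ne0$ put
\[
G=-\tilde F+\frac{I(x')}{|x'|}\,\beta\Big(\frac s{|x'|}\Big),\qquad
\varphi(s,x')=\int_{-\infty}^s\int_{-\infty}^{s_1}G(s_2,x')\,ds_2\,ds_1 .
\]
The function $\varphi$ is smooth and $p$-homogeneous. Since $\int G\,ds=0$, it is independent of $s$ on each of the two sets $\pm s\ge2\ell|x'|$. In particular $|\varphi|\le C|x'|^p$. We claim that, for small $\theta$,
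\begin{equation}\label{eq:poisson}
F+\partial_s^2(\varphi+\theta\psi)\le-c|x|^{p-2}\qquad(x'\ne0).
\end{equation}
On $\{|s|\le\ell|x'|\}$, the left side is at most $(-c_0\min_{[-\ell,\ell]}\beta+C\theta)|x'|^{p-2}$, with $C$ independent of $\theta$. On the complement, $F=\tilde F=0$ and $I\beta\le0$, so it is at most $\theta\,\partial_s^2\psi$. This proves the claim, and we fix $\theta$.

\emph{Step 3: the barrier.} For $0<\delta<1/(4\ell)$, let
\[
V=\chi\Big(\frac{|x'|}{\delta|s|}\Big)\,(W+\lambda\varphi)+\lambda\theta\psi .
\]
For small $\lambda$ we have $W+\lambda\varphi>0$, so $V$ is positive, smooth and $p$-homogeneous. Let $\cL=\partial_s^2+\lambda T(Hx):D^2$. Where $|x'|\ge2\delta|s|$,
\[
\cL V=\lambda\big[F+\partial_s^2(\varphi+\theta\psi)\big]+\lambda^2\,T:D^2(\varphi+\theta\psi)\le(-c\lambda+C\lambda^2)|x|^{p-2}.
\]
The constants do not depend on $\delta$, because $T$ is supported in $\{|s|\le|x'|\}$. We fix $\lambda$ so that the right side is negative. Where $|x'|\le2\delta|s|$, we have $T=0$, and $W+\lambda\varphi=O(|x'|^p)$ is locally independent of $s$. Hence
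\[
\cL V\le(C\delta^p-c\lambda\theta)|s|^{p-2},
\]
which is negative for small $\delta$.
\end{proof}

It remains to realize this field by layers.

\begin{proof}[Proof of Proposition~\ref{prop:layers}]
For $\eps>0$, consider the positive definite matrices
\[
A_0=e_1e_1^\top+\eps^2I,\qquad A_{j,t,B}=v_j(t)v_j(t)^\top+\eps^2\hat B ,
\]
and the field
\begin{equation}\label{eq:aeps}
a_\eps(g)=\frac{A_0}{g^\top A_0g}+\frac{\lambda\eps}\pi\sum_{j\ge2}\iint\frac{A_{j,t,B}}{g^\top A_{j,t,B}\,g}\,\rho(t)\,dt\,\mu_j(dB).
\end{equation}
We claim that $(g^\top A_0g)\,a_\eps(g)\to e_1e_1^\top+\lambda T(g)$ uniformly on $|g|=1$ as $\eps\to0$.

The first term becomes $A_0$, which tends to $e_1e_1^\top$. For the others, fix $j$ and $B$, and put $N=(g^\top\hat Bg)^{1/2}$. This quantity is bounded above and below. We must examine
\[
J_\eps=(g_1^2+\eps^2)\int k_\eps(t)\,A_{j,t,B}\,\rho(t)\,dt,\qquad k_\eps(t)=\frac{\eps/\pi}{(g_1+tg_j)^2+\eps^2N^2}.
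\]
If $g_j\ne0$, then $|g_j|Nk_\eps$ is the Poisson kernel with center $t_j$ and width $\eps N/|g_j|$. For each $r>0$ it follows that, uniformly on $|g_j|\ge r$,
\[
J_\eps\to J_0:=\frac{g_1^2}{|g_j|N}\,\rho(t_j)\,v_j(t_j)v_j(t_j)^\top .
\]
On the support of $\rho$ we have $g_1^2+\eps^2\le C[(g_1+tg_j)^2+\eps^2N^2]+Cg_j^2$. Hence $|J_\eps|\le C\eps+C|g_j|$ everywhere, and also $|J_0|\le C|g_j|$. So the convergence is uniform on the whole sphere, and in $B$. Since $g_1^2/|g_j|=t_j^2|g_j|$, integrating $J_0$ against $\mu_j$ gives the $j$th term of \eqref{eq:T}. This proves the claim.

By Lemma~\ref{lem:fast}, $a_\eps$ has a $p$-barrier for small $\eps$. Up to a constant factor, $a_\eps(g)=\int A\,(g^\top Ag)^{-1}\mu(dA)$, where $\mu$ is a probability measure supported in a compact convex subset of $\cP_d$. Approximate $\mu$ weakly by a finitely supported probability measure, which is the distribution of a $1$-periodic step function, and mollify that function. On the compact set in question, the maps $A\mapsto A/(g^\top Ag)$, $|g|=1$, are equicontinuous. We therefore obtain smooth periodic functions $A$ for which \eqref{eq:abar} approximates the field uniformly on the unit sphere. The barrier survives this last approximation.
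\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:prob}}

Fix $A$ and its barrier $V=V_H$ from Proposition~\ref{prop:layers}, and write $g=Hx$. The function
\[
m(x)=\Big(\int_0^1\frac{dy}{g^\top A(y)g}\Big)^{-1}\,\bar a(g):D^2V(x)
\]
is $(p-2)$-homogeneous and negative. By its definition, the right side of
\[
\partial_y^2\Theta(x,y)=\frac{m(x)-A(y):D^2V(x)}{g^\top A(y)g}
\]
has mean zero in $y$. Let $\Theta$ be the $1$-periodic solution with mean zero. It is smooth, and $(p-4)$-homogeneous in $x$. We have
\begin{equation}\label{eq:cell}
\Phi(x,y):=D^2V(x)+\partial_y^2\Theta(x,y)\,gg^\top,\qquad A(y):\Phi(x,y)=m(x)\le-c_*|x|^{p-2},
\end{equation}
with $c_*>0$ independent of $H$.

With $q=q_H$ and $M$ large, define $U_H(0)=0$ and
\[
U_H(x)=V(x)+M^{-2}q(x)^2\,\Theta\big(x,M\log q(x)\big).
\]
Since $\nabla\log q=g/q$, the chain rule gives $D^2U_H=\Phi(x,M\log q)+O(M^{-1}|x|^{p-2})$. We can thus fix $M$ so that, for all $H\in\cH_d$ and $x\ne0$,
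\begin{equation}\label{eq:U}
\begin{gathered}
A(M\log q(x)):D^2U_H(x)\le-\tfrac12c_*|x|^{p-2},\\
U_H(x)\ge c|x|^p,\qquad|D^iU_H(x)|\le C|x|^{p-i}\quad(0\le i\le3).
\end{gathered}
\end{equation}
The function in Theorem~\ref{thm:main} is
\[
\Sigma(y)=A(My)^{1/2}.
\]

\begin{lemma}\label{lem:step}
There are $\delta_0,\eta_0,c_2>0$, depending only on $d,\kappa,p$, with the following property. If $H\in\cH_d$, $x\ne0$, $|y/q_H(x)-1|\le\delta_0$ and $\eta\le\eta_0$, then
\[
\E\,U_H\big(x+\sqrt\eta\,\sigma(y)\zeta_0\big)\le(1-c_2\eta)\,U_H(x).
\]
\end{lemma}

\begin{proof}
Write $U=U_H$. For every $\xi\in\R^d$,
\[
\big|U(x+\xi)-U(x)-\nabla U(x)\cdot\xi-\tfrac12\xi^\top D^2U(x)\xi\big|\le C|x|^{p-3}|\xi|^3 .
\]
For $|\xi|\le|x|/2$ this is Taylor's formula with \eqref{eq:U}. For larger $\xi$, each term on the left is separately bounded by the right side. Take $\xi=\sqrt\eta\,\sigma(y)\zeta_0$. It has mean zero, and its covariance is
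\[
\eta\,yA(M\log y)=\eta\,q(x)A(M\log q(x))+O(\eta\delta_0|x|^2).
\]
Hence $\E U(x+\xi)-U(x)\le\eta\,(-c+C\delta_0+C\sqrt\eta)\,|x|^p$, which proves the lemma.
\end{proof}

Only the value of $f$ enters this lemma. This is why no smoothness beyond \ref{A2} is needed.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P$ be the transition operator of \eqref{eq:scheme}, and let $D(x)=\dist(x,Z)$. Constants may now depend on $f$ and $\eta$. In both cases of \ref{A1},
\begin{equation}\label{eq:growth}
|\sigma(f(x)-f_{\min})|\le CD(x)\qquad\text{for all }x .
\end{equation}
We construct a function $Y$ with
\begin{equation}\label{eq:Y}
cD^p\le Y\le CD^p,\qquad PY\le e^{-\nu}Y .
\end{equation}

By \ref{A2} and the finiteness of $Z$ (modulo periods), there is $r_0>0$ such that
\[
\Big|\frac{f(x)-f_{\min}}{q_{H_z}(x-z)}-1\Big|\le\delta_0\qquad\text{for }z\in Z,\ 0<|x-z|\le r_0 .
\]
Choose $K>0$ so that $U_H(x)<K$ implies $|x|\le r_0$, and put
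\[
\cU(x)=\min\Big\{K,\ \min_{z\in Z}U_{H_z}(x-z)\Big\}.
\]
This function is comparable to $\min\{1,D^p\}$. If $\cU(x)<K$, apply Lemma~\ref{lem:step} at the point $z$ that attains the minimum. This gives $P\cU(x)\le(1-c_2\eta)\cU(x)$, which is also true for $x\in Z$.

If $\cU(x)=K$, then $P\cU(x)\le K$, and $x$ is at distance at least $c$ from $Z$. If in addition $x$ lies in a fixed bounded set, then the covariance of the step is bounded above and below. The next iterate then lands in $\{\cU\le K/2\}$ with probability bounded below. Altogether, $P\cU\le\cU$ everywhere, and for each $R$ there is $c_R>0$ with
\begin{equation}\label{eq:local}
P\cU\le(1-c_R)\,\cU\qquad\text{on }\{|x|\le R\}.
\end{equation}
In case (a), periodicity shows that $Y=\cU$ satisfies \eqref{eq:Y}.

In case (b), choose $R$ so that $Z\subset\{|x|\le R/2\}$ and $|(f-f_{\min})/q_{H_\infty}-1|\le\delta_0$ on $\{|x|\ge R\}$. Let $Y_2=U_{H_\infty}\mathbf 1_{\{|x|\ge R\}}$, so that $Y_2\le CD^p$. For $|x|\ge R$, Lemma~\ref{lem:step} gives $PY_2\le PU_{H_\infty}\le(1-c_2\eta)Y_2$. For $|x|<R$, \eqref{eq:growth} gives $PY_2\le CD^p\le C'\cU$. Put $Y=\cU+\theta Y_2$ with $\theta=c_R/(2C')$. On $\{|x|<R\}$, \eqref{eq:local} gives $PY\le(1-c_R/2)Y$. On $\{|x|\ge R\}$ we have $PY\le Y-\theta c_2\eta Y_2$, and $Y_2\ge cY$ there. This proves \eqref{eq:Y}.

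It follows that $\E D(X_n)^p\le Ce^{-\nu n}D(X_0)^p$. By \eqref{eq:growth}, the same bound holds for $\E|X_{n+1}-X_n|^p$. Since $p<1$, we have
\[
\E\Big(\sum_{k\ge n}|X_{k+1}-X_k|\Big)^p\le\sum_{k\ge n}\E|X_{k+1}-X_k|^p\le Ce^{-\nu n}D(X_0)^p .
\]
So $X_n$ converges almost surely and \eqref{eq:main} holds. Fatou's lemma gives $D(X_\infty)=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prob}]
Apply Markov's inequality to \eqref{eq:main}, using $p<1$, and then the Borel--Cantelli lemma.
\end{proof}

\section{Generalizations}\label{sec:gen}

\subsection{Unknown optimal objective function value}

The effective covariance \eqref{eq:abar} depends on how thin the layers are, but not on where they begin. We can therefore space them evenly in $f$ instead of in $\log(f-f_{\min})$. The resulting rule reads $f$ only modulo a small period. The particle no longer comes to rest, but it still finds the minimizer.

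\begin{theorem}\label{thm:unknown}
Let $d\ge2$ and $\kappa\ge1$. There is a smooth periodic function $\tilde\Sigma:\R\to\cP_d$, depending only on $d$ and $\kappa$, with the following property. Let $f\in C^2(\R^d)$ be periodic with a cube as period cell, and suppose that $D^2f(x_*)\in\cH_d$ at some global minimizer $x_*$. Then there are $C,\eps_0>0$ such that, for $\eps\le\eps_0$ and every $X_0$, the iteration
\begin{equation}\label{eq:unknown}
X_{n+1}=X_n+\eps\,\tilde\Sigma\big(f(X_n)/\eps\big)\,\zeta_n
\end{equation}
satisfies
\[
\E\,\inf\{n:\ f(X_n)\le f_{\min}+\eps\}\le C\eps^{-2}.
\]
\end{theorem}

\begin{proof}
Take $A,V,\Theta,\Phi$ as in \eqref{eq:cell}, with $p=1/2$ and $H=D^2f(x_*)$. Put $x_*=0$ and use the period cell centered there. We study the chain with steps
\[
\xi=\theta\eps\,A\big(f(x)/\eps\big)^{1/2}\zeta .
\]
We will find $\theta\le1$ and $L\ge1$, depending only on $d,\kappa$, such that this chain enters the ball $\{|x|<2L\sqrt\eps\}$, modulo periods, in expected time $O(\eps^{-2})$. For small $\eps$, we have $f-f_{\min}\le K\eps$ on that ball, where $K=2(\kappa+1)L^2$. Replacing $\eps$ by $\eps/K$ then proves the theorem with $\tilde\Sigma(y)=(\theta/K)A(Ky)^{1/2}$.

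\emph{Step 1: near the minimizer.} Let $r\le1$ be so small that the ball of radius $r$ lies inside the cell and $\varpi:=\sup_{|x|\le r}|D^2f(x)-H|\le1$. On the annulus $\mathcal R=\{L\sqrt\eps\le|x|\le r\}$ define
\[
U(x)=V(x)+\eps^2\,\Theta\big(x,f(x)/\eps\big).
\]
The constants $C$ in this step depend only on $d,\kappa$. Since $\Theta$ is $(p-4)$-homogeneous, we have $V/2\le U\le2V$ for large $L$. Moreover,
\[
D^2U=D^2V+\Theta_{yy}\nabla f\nabla f^\top+\eps\big(\Theta_yD^2f+\nabla_x\Theta_y\nabla f^\top+\nabla f\,\nabla_x\Theta_y^\top\big)+\eps^2D_x^2\Theta .
\]
Using $|\nabla f-Hx|\le\varpi|x|$ and $\eps\le L^{-2}|x|^2$, we obtain
\[
\big|D^2U(x)-\Phi(x,f(x)/\eps)\big|\le C(L^{-2}+\varpi)|x|^{p-2}\qquad\text{on }\mathcal R .
\]
Suppose that $2L\sqrt\eps\le|x|\le r/2$ and $|\xi|\le|x|/2$. We have $|\nabla_x\Phi|\le C|x|^{p-3}$ and $|\partial_y\Phi|\le C|x|^{p-2}$. Also $|\nabla f|\le C$ on $\mathcal R$, and $|x|\ge\eps$. Hence, for $0\le t\le1$,
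\[
\big|D^2U(x+t\xi)-\Phi(x,f(x)/\eps)\big|\le C\big(L^{-2}+\varpi+|\xi|/\eps\big)|x|^{p-2}.
\]
The event $G=\{|\xi|\le|x|/2\}$ is symmetric under $\xi\mapsto-\xi$, and $\Prob(G^c)\le Ce^{-c/\eps}$. Taylor's formula and \eqref{eq:cell} give
\[
\E[U(x+\xi);G]\le U(x)+\tfrac12\theta^2\eps^2\big(-c_*+C(L^{-2}+\varpi+\theta)+o(1)\big)|x|^{p-2},
\]
where $o(1)\to0$ as $\eps\to0$, uniformly in $x$. Fix $L$ and $\theta$, depending only on $d,\kappa$, and then $r$, depending on $f$, so that $C(L^{-2}+\varpi+\theta)\le c_*/2$. Since $|x|\le1$, for small $\eps$ we get
\begin{equation}\label{eq:inner}
\E[U(x+\xi);G]\le U(x)-c\eps^2 .
\end{equation}

\emph{Step 2: truncation.} Let $K_1=\frac12\min_{|x|=r/2}V$. Define a periodic function $\cU$ by setting it equal to $0$ for $|x|<L\sqrt\eps$, to $\min\{U,K_1\}$ on $\mathcal R$, and to $K_1$ on the rest of the cell. Then $\cU=K_1$ for $|x|\ge r/2$. There is $r_1>0$, independent of $\eps$, such that $\cU=U<K_1$ for $L\sqrt\eps\le|x|\le r_1$. Let $P$ be the transition operator. By \eqref{eq:inner} and the bound on $\Prob(G^c)$, for small $\eps$ and $x$ in the cell,
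\[
P\cU\le\cU\quad\text{if }|x|\ge2L\sqrt\eps,\qquad\quad P\cU\le\cU-c\eps^2\quad\text{if }2L\sqrt\eps\le|x|\le r_1 .
\]

\emph{Step 3: away from the minimizer.} Let $\psi(x)=-e^{-a|x|^2}$, and let $\Psi$ be the minimum of the translates of $\psi$ by periods. Then $\Psi\le\psi$, with equality on the cell. For $a$ large,
\[
A(y):D^2\psi=e^{-a|x|^2}\big(2a\tr A(y)-4a^2x^\top A(y)x\big)\le-c
\]
for all $y$ and all $x$ in the cell with $|x|\ge r_1$. The third derivatives of $\psi$ are bounded. So for small $\eps$ we have $P\Psi\le\Psi-c\eps^2$ on that set, and $P\Psi\le\Psi+C\eps^2$ everywhere.

For $C_1$ large, the function $Y=\Psi+C_1\cU$ is bounded independently of $\eps$, and $PY\le Y-c\eps^2$ outside the target ball and its translates. Optional stopping bounds the expected entrance time by $(\sup Y-\inf Y)/(c\eps^2)$.
\end{proof}

If a schedule is allowed, the accuracy need not be fixed in advance.

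\begin{corollary}\label{cor:anytime}
Let $f$ be as in Theorem~\ref{thm:unknown}. For $j=1,2,\dots$ in succession, run \eqref{eq:unknown} with $\eps=2^{-j}$ for $j^24^j$ steps. Then, almost surely,
\[
\min_{k\le n}f(X_k)-f_{\min}=O\big(n^{-1/2}\log n\big).
\]
\end{corollary}

\begin{proof}
By Markov's inequality, for large $j$, stage $j$ misses $\{f\le f_{\min}+2^{-j}\}$ with probability at most $Cj^{-2}$. Almost surely, only finitely many stages do so. If step $n$ belongs to stage $j+1$, then $4^j\le n\le Cj^24^j$, and so $2^{-j}\le Cn^{-1/2}\log n$.
\end{proof}

\subsection{The continuous limit}

The contraction in Theorem~\ref{thm:main} is not an effect of discretization. We record this for quadratic objectives, together with a consequence for elliptic equations.

\begin{proposition}\label{prop:sde}
Let $d\ge2$.
\begin{enumerate}[label=(\roman*)]
\item Let $p$ and $\sigma$ be as in Theorem~\ref{thm:main}, and let $H\in\cH_d$. The solution of $dX_t=\sigma(q_H(X_t))\,dW_t$ satisfies $\E|X_t|^p\le Ce^{-ct}|X_0|^p$.
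\item For every $s\in[1,d)$ there are a bounded, uniformly elliptic matrix $a(|x|)$, depending only on $|x|$ and smooth for $x\ne0$, and a continuous $U\in W^{2,s}_{\rm loc}(\R^d)$, such that $a:D^2U<0$ almost everywhere and $U$ has a strict global minimum at the origin.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The coefficient $\sigma\circ q_H$ is globally Lipschitz and vanishes at $0$. Hence a solution started at $X_0\ne0$ never reaches $0$. By It\^o's formula and \eqref{eq:U}, $e^{ct}U_H(X_t)$ is a nonnegative local supermartingale for small $c$.

(ii) Choose $p<1$ with $s(2-p)<d$. Take $a=A(M\log(|x|^2/2))$ and $U=U_I$, and use \eqref{eq:U}.
\end{proof}

Part (ii) says that the exponent $d$ in Aleksandrov's maximum principle is sharp even among coefficients that are constant on concentric spheres. The classical examples \cite{GS} depend on $x/|x|$. Flat layers behave quite differently: coefficients depending on one Cartesian variable admit a $W^{2,s}$ theory for every $s\ge2$ \cite{KK}.

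\section{Revisiting the Scalar Algorithm of \cite{ERY}}\label{sec:scalar}

The only change from \cite{ERY} is that $\sigma$ is a matrix. To see that this change is necessary, consider any iteration
\begin{equation}\label{eq:scalar}
X_{n+1}=X_n+s_n\zeta_n,
\end{equation}
where $s_n$ is a scalar and $\zeta_n$ is independent of $s_n$ and of the past. The scalar may depend on $f$, on time, on the entire history, and even on the minimizer $x_*$. This covers every choice of exponent, regularization and running minimum in the derivative-free scheme of \cite{ERY}. The next statement is a classical consequence of the hitting estimates for Brownian motion, and we include the short proof.

\begin{proposition}\label{prop:scalar}
Let $d\ge3$ and $X_0\ne x_*$. On $\R^d$, the iteration \eqref{eq:scalar} satisfies
\[
\Prob\big(|X_n-x_*|\le r\text{ for some }n\big)\le\big(r/|X_0-x_*|\big)^{d-2}.
\]
On a flat torus there is a constant $C$, depending only on the torus, such that
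\[
\Prob\Big(\min_{k\le n}\dist(X_k,x_*)\le r\Big)\le C\big(n+\dist(X_0,x_*)^{2-d}\big)\,r^{d-2}.
\]
\end{proposition}

\begin{proof}
On $\R^d$, superharmonicity makes $|X_n-x_*|^{2-d}$ a nonnegative supermartingale, and optional stopping gives the first bound. On the torus, let $h_t$ be the heat kernel centered at $x_*$, and let $G=\int_0^1h_t\,dt$. This function is comparable to $\dist(\cdot,x_*)^{2-d}$. Averaging $G$ over a Gaussian step of variance $s^2$ gives $\int_{s^2}^{1+s^2}h_t\,dt\le G+C$, because $h_t\le C$ for $t\ge1$. So $G(X_k)-Ck$ is a supermartingale. Stop it at the entrance time into the ball or at time $n$, whichever comes first.
\end{proof}

On $\R^d$, therefore, no scalar rule converges to $x_*$, even in probability, from a point $X_0\ne x_*$. On the torus, the distance cannot decay faster than $n^{-1/(d-2)}$. If the minimizer is unique and nondegenerate, reaching $f_{\min}+\eps$ with probability $1/2$ takes at least $c\,\eps^{-(d-2)/2}$ steps. Theorem~\ref{thm:main} beats these bounds in every dimension $d\ge3$. Theorem~\ref{thm:unknown} beats the last one for $d\ge7$, without using $f_{\min}$.

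It is argued in \cite{ERY} that a state-dependent variance encodes the gradient implicitly. A scalar variance changes only the speed at which a Brownian path is traversed, so it affects how long the particle stays near a minimizer but not which way it travels. Formula \eqref{eq:abar} shows that a matrix-valued variance changes the path itself, in a way that depends on $\nabla f/|\nabla f|$.

\section{Concluding Remarks}\label{sec:concl}

Under \ref{A1}--\ref{A2} and with $f_{\min}$ known, a fixed Gaussian rule that sees only the current objective value can converge to a global minimizer almost surely and exponentially fast. This answers, for matrix-valued variances, the questions of \cite{ERY} on the regularization-free algorithm and on the domain $\R^d$, and it does so for the discrete iteration. Without $f_{\min}$, the same layers give a dimension-independent exponent for the best iterate on periodic $C^2$ objectives.

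The construction chooses a sequence of small parameters, one after another. We expect the resulting step size and constants to be very poor in high dimension, and we have not tested the rule numerically. A global search over arbitrary landscapes must in any case be expensive. It is open whether a rule of the form \eqref{eq:scheme} can minimize well-conditioned quadratics in time polynomial in $d$. It is also open whether the dependence of $\Sigma$ on $\kappa$ can be removed while keeping an exponential rate, and whether the exponent $2$ in Theorem~\ref{thm:unknown} is optimal.

\end{document}
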